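\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathcal V}
\newcommand{\JJ}{\mathsf J}

\begin{document}

\title{Data Assimilation with Sparse Observations: How Long Nudging Decreases the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 35Q30; Secondary 65M12, 65M60}
\keywords{Nudging, CDA, data assimilation, predictability horizon}

\begin{abstract}
One semi-implicit step of nudging (CDA) for the Navier--Stokes equations is known not to increase the error, however sparse the data. We settle the corresponding question in continuous time. If the true and non-nudged flows are smooth and the observations detect part of the initial error, nudging strictly decreases the $L^2$ error throughout an explicit time window that is independent of the nudging parameter. A fully discrete, many-step version holds when the approximation error is small compared with the observed error, with a timestep condition if convection is explicit. In continuous time neither the window nor the detection hypothesis can be dropped. In particular, for any number of observed Fourier modes and any parameter, exact data destabilize a certain stable, steady, periodic 2D flow at small viscosity. Its predictability horizon is infinite without data and finite with data.
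\end{abstract}
\maketitle

\section{Introduction}

Nudging, or continuous data assimilation (CDA), goes back to Luenberger \cite{L64}. Its modern theory describes what happens when observations are plentiful. This paper compares nudged and non-nudged forecasts when they are not.

Let $u$ solve the Navier--Stokes equations (NSE)
\begin{equation}\label{nse}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad\nabla\cdot u=0,
\end{equation}
and let $I_Hu$ be observations on a network of spacing $H$. The nudged forecast solves
\begin{equation}\label{cda}
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q-\chi I_H(u-v)=f,\qquad\nabla\cdot v=0,
\end{equation}
from an inexact initial condition. Azouani, Olson and Titi \cite{AOT} proved that in 2D the error decays exponentially if $\chi$ is large and $H$ is small. These conditions are severe at high Reynolds number \cite{CFLS}. Later work treats very large \cite{CFMV,DLR} and minimal \cite{C26} parameters, and gives cases where nudging or its back-and-forth variant fails to recover $u$ \cite{TV,FTV}. When $u$ cannot be recovered, the relevant question is a comparison:

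\begin{center}
\emph{For how long is the nudged forecast better than the forecast that ignores the data?}
\end{center}

The answers we know of concern one timestep. Cibik, Fang and Layton \cite{CFL} proved error decrease for a modular algorithm. Jiang, Layton, Raghunathan and Yang \cite[Theorem 2.1]{JLRY} proved it for standard nudging with explicit convection, for all $H$ and $\chi$, in the norm $(\|\phi\|^2+\nu\Delta t\|\nabla\phi\|^2)^{1/2}$. The decrease is strict unless the two steps coincide. Their fully discrete estimate allows an increase of order $\Delta t\chi h^{2k}$. They leave open the continuum case \eqref{cda}, linearly implicit convection, and the accumulation of the decrease over many steps.

We prove that the decrease holds and accumulates in all three settings, on a time window set by the observed fraction of the initial error. We also prove that the unrestricted continuum statement is false. With no-slip conditions it fails for every admissible observation operator that does not act as a multiple of the identity.

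Section \ref{s2} states the continuum results with their hypotheses, and Section \ref{s3} proves the positive ones. Section \ref{s4} treats discretization in space and time. Section \ref{s5} constructs the counterexamples, and Section \ref{s6} concludes.

\section{Formulating the Results}\label{s2}

Let $\Omega$ be a smooth, bounded, connected domain in 2D or 3D with no-slip conditions, or a periodic box. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ for the supremum norm. Let $\VV$ be the smooth divergence free fields, compactly supported in the no-slip case. Its closures in $L^2$ and $H^1$ are $L^2_\sigma$ and $V$, and $\PP$ is the orthogonal projection onto $L^2_\sigma$.

The linear operator $I_H$ is assumed to satisfy
\begin{equation}\label{IH}
|\phi|_H^2:=(I_H\phi,\phi)\ge0,\qquad\|I_H\phi\|\le\|\phi\|\qquad\text{for all }\phi\in L^2.
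\end{equation}
The first condition is that of \cite{JLRY}. For bounded $I_H$ the second is a normalization of $\chi$. Thus $|\cdot|_H$ is a seminorm bounded by $\|\cdot\|$. No approximation property is assumed. We put $K=\PP I_H$ on $L^2_\sigma$.

The parameter $\chi=\chi(t)\ge0$ is any bounded measurable function. It vanishes when no data are available, so infrequent observations are included. Set
\[
X(t)=\int_0^t\chi(s)\,ds .
\]

A field is \emph{regular} on $[0,T]$ if it belongs to $C([0,T];V\cap H^2\cap W^{1,\infty})\cap C^1([0,T];L^2)$. The non-nudged forecast $w$ solves \eqref{nse} with $w(0)\ne u(0)$. The nudged forecast $v$ is any Leray--Hopf solution of \eqref{cda} with $v(0)=w(0)$. By this we mean a weakly $L^2$-continuous weak solution that satisfies the energy inequality starting from time $0$ and from almost every later time. Define
\[
e=u-w,\qquad\eps=u-v,\qquad d=v-w=e-\eps,
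\]
\[
e_0=e(0),\qquad E=\|e_0\|,\qquad\theta=|e_0|_H/E\in[0,1].
\]
We call $\theta$ the \emph{observed fraction} of the initial error. Let $\Lambda>0$ be any number such that, on $[0,T]$,
\begin{equation}\label{Lam}
\|\nabla u\|_\infty\le\Lambda,\qquad\|\nabla w\|_\infty\le\Lambda,\qquad
\|e_t\|+\|w\cdot\nabla e\|+\nu\|\Delta e\|\le\Lambda E .
\end{equation}
The time scale $1/\Lambda$ involves neither $v$, nor $\chi$, nor $I_H$. Throughout, $c_0=10^{-5}$. We have not optimized this constant.

\begin{theorem}\label{main}
Assume \eqref{IH}. Let $u,w$ be regular on $[0,T]$ and let $\theta>0$. Suppose $t\le T$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $\Lambda t\le c_0\theta^3$.
\item[(b)] $I_H$ is symmetric and $\Lambda t\le c_0\max\{\theta^2,\ \theta/\sqrt{1+X(t)}\}$.
\item[(c)] $I_H$ is symmetric of finite rank and $\Lambda t\le c_1\theta$. Here $c_1\in(0,c_0]$ depends only on $I_H$, $\Omega$, $\nu$, $\Lambda$ and an upper bound for $E+\max_{[0,T]}\|w\|$.
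\end{enumerate}
Then
\begin{equation}\label{dec}
\|u(t)-v(t)\|^2+\int_0^t\bigl(\chi|u-v|_H^2+2\nu\|\nabla(v-w)\|^2\bigr)ds\le\|u(t)-w(t)\|^2
\end{equation}
and
\begin{equation}\label{gain}
\int_0^t\chi|u-v|_H^2\,ds\ge\frac1{16}\min\{X(t),\alpha\}\,|e_0|_H^2,
\end{equation}
where $\alpha=1/3$ if $I_H$ is symmetric and $\alpha=\theta/63$ otherwise. In particular, the error is strictly decreased once $X(t)>0$.
\end{theorem}

For one fixed constant $\chi$ and smooth $v$, decrease on some unspecified interval follows by differentiating at $t=0$. The theorem gives a single window for all functions $\chi(t)$. In the symmetric case the guaranteed gain grows with the total amount of nudging until it reaches a fixed fraction of $|e_0|_H^2$. Within the window it persists after the data stop.

For a tolerance $r$, let the predictability horizon $T_P$ of a forecast be the infimum of the times at which its $L^2$ error exceeds $r$. Since $\|e\|$ is continuous, nudging strictly increases $T_P$ whenever the non-nudged $T_P$ is interior to the window and $X(T_P)>0$.

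For the observed part of the error, a weighted form of the decrease needs no window and no condition on $\theta$.

\begin{proposition}\label{misfit}
Let $I_H$ be symmetric and satisfy \eqref{IH}, and let $u,w$ be regular on $[0,T]$. Put $\varrho(t)=\exp(-2\int_0^t\|\nabla w\|_\infty ds)$. Then for all $t\le T$,
\[
\int_0^t\varrho\chi\bigl(|u-v|_H^2+|v-w|_H^2\bigr)ds+\varrho(t)\|v(t)-w(t)\|^2\le\int_0^t\varrho\chi|u-w|_H^2\,ds .
\]
Moreover $\int_0^t\varrho\chi|u-v|_H^2<\int_0^t\varrho\chi|u-w|_H^2$ unless $v=w$ on $[0,t]$.
\end{proposition}

For the full error a window is necessary. The next theorem applies in particular to every nonzero $K$ of finite rank.

\begin{theorem}\label{reverse}
Consider the no-slip case in 2D or 3D, with constants $\nu,\chi>0$. Assume \eqref{IH} and that $K$ is not a multiple of the identity. For every $e_0$ in a dense subset of $L^2_\sigma$ and all $R,T>0$, there are $u,f\in C_c^\infty(\Omega\times(0,T))$ solving \eqref{nse}, and a time $t_*<T$, with the following property. All Leray--Hopf forecasts $v,w$ with initial error $e_0$ satisfy
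\[
\sup_{t\ge0}\|u(t)-w(t)\|\le\|e_0\|,\qquad\lim_{t\to\infty}\|u(t)-w(t)\|=0,\qquad\|u(t_*)-v(t_*)\|\ge R .
\]
\end{theorem}

The flow in Theorem \ref{reverse} is built for the given $e_0$ and $\chi$. The next one is steady and depends on neither.

\begin{theorem}\label{steady}
Let $\Omega=(0,2\pi)^2$ be periodic and $N\ge1$. Let $I_H=P_N$ be the projection onto the Fourier modes $(p,q)$ with $|p|,|q|\le N$, and put $n=N+5$. There are $\delta,c_2>0$, depending only on $N$, such that the steady flow
\[
u=(\delta\sin ny,\,1),\qquad f=u\cdot\nabla u-\nu\Delta u,
\]
has the following properties for constants $\nu,\chi>0$.
\begin{enumerate}
\item[(i)] For every $\nu$ there are $C,\beta>0$ such that $\|u-w(t)\|\le C\exp(-\beta t)\|e_0\|$ for all mean-zero $e_0$ that are small enough in $L^2$.
\item[(ii)] If $\nu\le c_2\chi/(1+\chi)^2$, there are $r>0$ and arbitrarily small mean-zero $e_0$ with $\sup_t\|u-v(t)\|>r$.
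\item[(iii)] For all $\nu,\chi$ there are $C,t_0>0$ as follows. For each $\theta\in[0,1/2]$, some $e_0$ with $E=1$ and observed fraction $\theta$ gives
\[
\|u-v(t)\|>\|u-w(t)\|\qquad\text{whenever }C\theta<t\le t_0 .
\]
A single $\Lambda$ satisfies \eqref{Lam} on $[0,t_0]$ for all these $e_0$.
\end{enumerate}
\end{theorem}

By (i) and (ii), exact data can turn $T_P=\infty$ into $T_P<\infty$. For small $\nu$ this happens for every $\chi$ between $4\nu/c_2$ and $c_2/(4\nu)$. By (iii), the hypothesis $\theta>0$ in Theorem \ref{main} is necessary, and the window in case (c) has the optimal order in $\theta$. These results do not contradict \cite{JLRY}, where both the error and the horizon are compared across one step.

\section{Proof of Theorem \ref{main}}\label{s3}

Write $b(\psi,z,\phi)=(\psi\cdot\nabla z,\phi)$. We use Serrin's relative energy inequality \cite{S63}, \cite[Chapter III]{Temam} in the following form.

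\begin{lemma}\label{rel}
Let $v$ be a Leray--Hopf solution of \eqref{cda} whose energy inequality holds starting from $t_1$. Let $z$ be regular on $[t_1,t]$, and put
\[
y=v-z,\qquad\rho=\PP\bigl(z_t+z\cdot\nabla z-\nu\Delta z-\chi I_H(u-z)-f\bigr).
\]
Then
\begin{gather}
\|y(t)\|^2+2\int_{t_1}^t\bigl(\nu\|\nabla y\|^2+\chi|y|_H^2\bigr)\le\|y(t_1)\|^2-2\int_{t_1}^t\bigl(b(y,z,y)+(\rho,y)\bigr),\label{rel1}\\
\|y(t)\|\le\exp\Bigl(\int_{t_1}^t\|\nabla z\|_\infty\Bigr)\Bigl(\|y(t_1)\|+\int_{t_1}^t\|\rho\|\Bigr).\label{rel2}
\end{gather}
\end{lemma}

\begin{proof}
The fields $v$ and $z$ solve the NSE with forces differing by $-\chi I_Hy-\rho$, up to a gradient. Add the energy inequality of $v$ to the energy equality of $z$, and subtract twice the equation for $(v,z)$. This gives \eqref{rel1}. Hence $\|y\|^2\le F:=\|y(t_1)\|^2+2\int_{t_1}^t(\|\nabla z\|_\infty\|y\|^2+\|\rho\|\|y\|)$. Since $F'\le2\|\nabla z\|_\infty F+2\|\rho\|\sqrt F$, Gronwall's inequality gives \eqref{rel2}.
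\end{proof}

The idea of the proof is that the dynamics can work against nudging only in proportion to the separation $\|v-w\|$. Nudging cannot create this separation without dissipating a proportional amount of error, whatever the size of $\chi$.

\begin{proof}[Proof of Theorem \ref{main}]
Put $a=\theta E/2$. In every case $\Lambda t\le c_0\theta$, so \eqref{Lam} gives
\[
\|e\|\le2E,\qquad a\le|e|_H\le4a\qquad\text{on }[0,t].
\]
Define
\[
G=\|e\|^2-\|\eps\|^2=2(d,e)-\|d\|^2,\qquad D(s)=\sup_{[0,s]}\|d\|,\qquad Q(s)=2\int_0^s\chi|\eps|_H^2 .
\]
Without an argument, $D$, $Q$ and $X$ denote the values at $t$.

\emph{Step 1: comparison of the errors.} Take $z=w$ in \eqref{rel1}, so that $\rho=-\chi Ke$. For $s\le t$,
\begin{equation}\label{den}
\|d(s)\|^2+2\nu\int_0^s\|\nabla d\|^2\le2\int_0^s\bigl(\chi(I_H\eps,d)-b(d,w,d)\bigr).
\end{equation}
Next test the equation for $d$ with the regular field $e$. Since $-b(v,d,e)=b(w,e,d)+b(d,e,d)$,
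\[
(d,e)(s)=\int_0^s\bigl[\chi(I_H\eps,e)+(d,e_t+\nu\Delta e+w\cdot\nabla e)-b(d,w,e)+b(d,e,d)\bigr].
\]
Multiply this by $2$, subtract \eqref{den}, and use \eqref{Lam}:
\begin{align}
G(s)&\ge Q(s)+2\nu\int_0^s\|\nabla d\|^2+2\int_0^s\bigl[(d,e_t+\nu\Delta e+w\cdot\nabla e)-b(d,w,e)+b(d,u,d)\bigr]\notag\\
&\ge Q(s)+2\nu\int_0^s\|\nabla d\|^2-2\Lambda t(3E+D)D.\label{G1}
\end{align}
As $\|d\|^2=2(d,e)-G$, we get $D^2\le4ED+2c_0(3E+D)D$. Thus $D\le5E$, and \eqref{G1} gives
\begin{equation}\label{G2}
G(t)\ge Q+2\nu\int_0^t\|\nabla d\|^2-16\Lambda tED .
\end{equation}

\emph{Step 2: separation forces dissipation.} We claim that
\begin{equation}\label{Qlow}
Q\ge\alpha\,a\min\{a,D\}.
\end{equation}
Let $Y(s)=\int_0^s\chi\|I_H\eps\|$. By \eqref{den}, $D(s)^2\le2D(s)Y(s)+2c_0D(s)^2$. So $D(s)\le3Y(s)$, and
\[
|\eps(s)|_H\ge\bigl(|e(s)|_H-\|d(s)\|\bigr)_+\ge(a-3Y(s))_+ .
\]
If $I_H$ is symmetric, then $\|I_H\eps\|\le|\eps|_H$, so $\chi|\eps|_H\ge Y'$. Therefore
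\[
Q\ge2\int_0^tY'(a-3Y)_+=\tfrac13\bigl[a^2-(a-3Y(t))_+^2\bigr]\ge\tfrac13a\min\{a,D\}.
\]
In general $\|I_H\eps\|\le\|\eps\|\le7E$, so $\chi\ge Y'/(7E)$. Therefore
\[
Q\ge\frac2{7E}\int_0^tY'(a-3Y)_+^2=\frac2{63E}\bigl[a^3-(a-3Y(t))_+^3\bigr]\ge\frac\theta{63}\,a\min\{a,D\}.
\]
This proves \eqref{Qlow}.

If $D>a/2$, then \eqref{Qlow} gives $Q\ge\alpha a^2/2$. If $D\le a/2$, then $|\eps|_H\ge a/2$ and $Q\ge Xa^2/2$. This proves \eqref{gain}.

\emph{Step 3: size of the separation.} Suppose that some $\kappa\ge1$ satisfies
\begin{equation}\label{kap}
D\le\kappa a\qquad\text{and}\qquad64\kappa\Lambda t\le\alpha\theta .
\end{equation}
Then $Q\ge\alpha aD/\kappa$ by \eqref{Qlow}. Hence $16\Lambda tED\le Q/2$, and \eqref{G2} gives \eqref{dec}. It remains to find $\kappa$.

Since $D\le5E$, the value $\kappa=10/\theta$ works in case (a). It also works in case (b) when $\Lambda t\le c_0\theta^2$.

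For symmetric $I_H$ we have $(I_H\eps,d)=(I_H(e-d),d)\le|e|_H^2/4\le4a^2$. Then \eqref{den} gives $D^2\le8Xa^2+2c_0D^2$. So $\kappa=4\sqrt{1+X}$ works in the rest of case (b).

In case (c), $K\VV$ is dense in the finite dimensional range of $K$, hence equal to it. Choose a linear map $L:\operatorname{ran}K\to\VV$ with $KL=\mathrm{id}$, and put $\ell=LKe$. Let $C_1$ denote constants with the dependence allowed for $c_1$. Since $\|Ke\|\le|e|_H$,
\[
\|\ell\|_{C^2}\le C_1a,\qquad\|\ell_t\|\le C_1E .
\]
The field $z=w+\ell$ satisfies $K(u-z)=0$. Its residual therefore does not contain $\chi$:
\[
\rho=\PP(\ell_t-\nu\Delta\ell+w\cdot\nabla\ell+\ell\cdot\nabla w+\ell\cdot\nabla\ell),\qquad\|\rho\|\le C_1E .
\]
As $t\le\theta/\Lambda$, \eqref{rel2} gives $\|v-z\|\le C_1a$ on $[0,t]$. Thus $D\le\kappa a$ with $\kappa\ge1$ independent of $\chi$ and $\theta$. Now \eqref{kap} holds with $c_1=\min\{c_0,1/(192\kappa)\}$.
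\end{proof}

\begin{remark}
The proof never uses the equation for $u$, so the theorem allows model error. It also covers the two delay models proposed at the end of \cite{JLRY} on their first delay interval, for a common history and regular $u,w$. On that interval the delayed convection is a force common to both models, and the proof applies with the convective terms deleted.
\end{remark}

\begin{proof}[Proof of Proposition \ref{misfit}]
This is a passivity argument of the kind used in control theory. By \eqref{den},
\[
\|d(t)\|^2\le F(t):=2\int_0^t\bigl(\chi(I_H\eps,d)+\|\nabla w\|_\infty\|d\|^2\bigr).
\]
Therefore
\[
(\varrho F)'\le2\varrho\chi(I_H\eps,d)=\varrho\chi\bigl(|e|_H^2-|\eps|_H^2-|d|_H^2\bigr).
\]
Integration gives the inequality. If $\int_0^t\chi|d|_H^2=0$, then $\chi(I_H\eps,d)=0$ almost everywhere. In that case $F\le0$ and $d=0$ on $[0,t]$.
\end{proof}

\section{Fully discrete case}\label{s4}

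Consider no-slip conditions, and let $V_h$ be a closed subspace of the vector valued space $H_0^1(\Omega)$. The main examples are the discretely divergence free subspace of a conforming finite element pair, and $V_h=V$ for discretization in time only. Let $C_P$ be the Poincar\'e constant, $t_j=j\Delta t$, and
\[
b^*(\psi,z,\phi)=\tfrac12b(\psi,z,\phi)-\tfrac12b(\psi,\phi,z).
\]
In this section $I_H$ need only satisfy $\|I_H\phi\|\le\|\phi\|$.

\medskip\noindent\textbf{Nudged method.} Given $\chi_j\ge0$, find $v^j\in V_h$ such that for all $\phi\in V_h$,
\begin{equation}\label{scheme}
\Bigl(\frac{v^j-v^{j-1}}{\Delta t},\phi\Bigr)+b^*(v^{j-1},v^{j'},\phi)+\nu(\nabla v^j,\nabla\phi)=(f^j,\phi)+\chi_j\bigl(I_H(u(t_j)-v^j),I_H\phi\bigr).
\end{equation}
The choice $j'=j$ is the linearly implicit method. The choice $j'=j-1$ is the method of \cite{JLRY}. For the latter only, we assume the stability condition
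\begin{equation}\label{cfl}
\Delta t\bigl(\|v^{j-1}\|_\infty+C_P\|\nabla\cdot v^{j-1}\|_\infty\bigr)^2\le\nu/2,\qquad1\le j\le n .
\end{equation}

\noindent\textbf{Non-nudged method.} The sequence $w^j$ solves \eqref{scheme} with all $\chi_j=0$ and $w^0=v^0$.

\medskip
Let $\tilde u^j\in V_h$ be any approximations of $u(t_j)$, for example projections. In this section put
\[
e^j=\tilde u^j-w^j,\quad E=\|e^0\|,\quad\theta=\frac{\|I_He^0\|}E,\quad\eta=\max_{j\le n}\|u(t_j)-\tilde u^j\|,\quad X=\Delta t\sum_{j=1}^n\chi_j .
\]
Let $\Lambda$ satisfy
\begin{equation}\label{Lam1}
\|\nabla z\|_\infty+\nu^{-1}\|z\|_\infty^2\le\Lambda\qquad\text{for }z\in\{w^j,e^j:0\le j\le n\}
\end{equation}
and, for $1\le j\le n$ and $\phi\in V_h$,
\begin{equation}\label{Lam2}
\Bigl|\Bigl(\frac{e^j-e^{j-1}}{\Delta t},\phi\Bigr)\Bigr|+\nu|(\nabla e^j,\nabla\phi)|+|b^*(w^{j-1},e^j,\phi)|+|b^*(\phi,w^{j'},e^j)|\le\Lambda E\|\phi\| .
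\end{equation}
Again $\Lambda$ does not involve the nudged solution.

\begin{theorem}\label{disc}
Let $I_He^0\ne0$, and assume \eqref{cfl} if $j'=j-1$. Suppose that either
\begin{enumerate}
\item[(a)] $\Lambda t_n+\eta/E\le c_0\theta/\sqrt{1+X}$, or
\item[(b)] $\Lambda t_n+\eta/E\le c_0\theta^2$ and $I_H\tilde u^j=I_Hu(t_j)$ for $1\le j\le n$.
\end{enumerate}
Then
\[
\|u(t_n)-v^n\|^2\le\|u(t_n)-w^n\|^2-\frac1{128}\min\{1,X\}\,\|I_He^0\|^2 .
\]
\end{theorem}

Data may enter at any subset of the steps, and the estimate has no positive remainder. For $V_h=V$ one may take $\tilde u^j=u(t_j)$. Then (b) reduces to $\Lambda t_n\le c_0\theta^2$.

\begin{proof}
Put $d^j=v^j-w^j$, $\eps^j=e^j-d^j$, $\mu_j=\Delta t\chi_j$ and $a=\theta E/2$. Define
\[
r^j=I_H(u(t_j)-v^j),\qquad D_j=\max_{i\le j}\|d^i\|,\qquad D=D_n,\qquad Q=\sum_{j=1}^n\bigl(4\mu_j\|r^j\|^2+\|d^j-d^{j-1}\|^2\bigr).
\]
By \eqref{Lam2}, $\|e^j-e^0\|\le\Lambda t_nE$. Hence
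\[
\|e^j\|\le2E,\qquad a\le\|I_H(u(t_j)-w^j)\|\le4a,\qquad\|r^j\|\ge(a-D_j)_+ .
\]
Subtracting the two methods gives
\begin{equation}\label{deq}
(d^j-d^{j-1},\phi)+\Delta t\bigl[\nu(\nabla d^j,\nabla\phi)+b^*(v^{j-1},d^{j'},\phi)+b^*(d^{j-1},w^{j'},\phi)\bigr]=\mu_j(r^j,I_H\phi).
\end{equation}
For $z$ as in \eqref{Lam1} and $i\in\{j-1,j\}$, Young's inequality gives
\begin{equation}\label{b1}
|b^*(d^{j-1},z,d^i)|\le\tfrac\nu4\|\nabla d^i\|^2+\Lambda D_j^2 .
\end{equation}
We also have
\begin{equation}\label{b2}
\Delta t\,|b^*(v^{j-1},d^{j'},d^j)|\le\tfrac14\|d^j-d^{j-1}\|^2+\tfrac12\nu\Delta t\|\nabla d^j\|^2 .
\end{equation}
Indeed, the left side vanishes if $j'=j$. If $j'=j-1$, it equals $\Delta t|b^*(v^{j-1},d^j-d^{j-1},d^j)|$. Then \eqref{b2} follows from \eqref{cfl} and the identity $b^*(v,\psi,\phi)=-b(v,\phi,\psi)-\frac12(\nabla\cdot v,\psi\cdot\phi)$.

\emph{Step 1: comparison of the errors.} Let $G^j=\|e^j\|^2-\|\eps^j\|^2=2(d^j,e^j)-\|d^j\|^2$. Then
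\[
G^j-G^{j-1}=2(d^j-d^{j-1},\eps^j)+\|d^j-d^{j-1}\|^2+2(d^{j-1},e^j-e^{j-1}).
\]
Taking $\phi=\eps^j$ in \eqref{deq} gives
\begin{align*}
(d^j-d^{j-1},\eps^j)={}&\mu_j(r^j,I_H\eps^j)+\nu\Delta t\|\nabla d^j\|^2\\
&+\Delta t\bigl[-\nu(\nabla e^j,\nabla d^j)+b^*(w^{j-1},e^j,d^{j'})-b^*(d^{j-1},w^{j'},e^j)\bigr]\\
&+\Delta t\bigl[b^*(d^{j-1},e^j,d^{j'})+b^*(d^{j-1},w^{j'},d^j)+b^*(v^{j-1},d^{j'},d^j)\bigr].
\end{align*}
Bound the second line and $(d^{j-1},e^j-e^{j-1})$ by \eqref{Lam2}. Bound the third line by \eqref{b1} and \eqref{b2}. After summation in $j$ the viscous term absorbs all gradients, since $d^0=0$.

In case (a), $2(r^j,I_H\eps^j)\ge\|r^j\|^2-\eta^2$, and we set $\mathcal N=X\eta^2$. In case (b), $I_H\eps^j=r^j$, and we set $\mathcal N=0$. In both cases $\mathcal N\le4c_0^2a^2\min\{1,X\}$, and for $m\le n$,
\[
G^m\ge\sum_{j=1}^m\bigl(\mu_j\|r^j\|^2+\tfrac12\|d^j-d^{j-1}\|^2\bigr)-\mathcal N-4\Lambda t_n(E+D)D .
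\]
It follows that $D^2\le4ED+c_0^2E^2+4c_0(E+D)D$, so $D\le5E$. Consequently
\begin{equation}\label{Gd}
\begin{split}
\|u(t_n)-w^n\|^2-\|u(t_n)-v^n\|^2&=G^n+2(u(t_n)-\tilde u^n,d^n)\\
&\ge Q/4-\mathcal N-24(\Lambda t_nE+\eta)D .
\end{split}
\end{equation}

\emph{Step 2: size of the separation.} Note that $(r^j,I_Hd^j)\le\frac14\|I_H(u(t_j)-w^j)\|^2\le4a^2$. Taking $\phi=d^j$ in \eqref{deq} and using \eqref{b1} and \eqref{b2}, we get
\begin{equation}\label{dd}
\|d^j\|^2-\|d^{j-1}\|^2\le2\Lambda\Delta tD_j^2+2\mu_j\min\{\|r^j\|D_j,\,4a^2\}.
\end{equation}
Summing gives $D\le4a\sqrt X$. Let $\kappa=4\sqrt{1+X}$ in case (a) and $\kappa=10/\theta$ in case (b). Then
\begin{equation}\label{kd}
D\le\kappa a,\qquad\Lambda t_nE+\eta\le20c_0a/\kappa,\qquad8\kappa\Lambda t_n\le1 .
\end{equation}

\emph{Step 3: separation forces dissipation.} Let $s_j=D_j-D_{j-1}$. If $s_j>0$, then $\|d^j\|=D_j$ and the left side of \eqref{dd} is at least $s_jD_j$. Hence, for every $j$,
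\[
s_j\le2\Lambda\Delta tD+2\mu_j\|r^j\|,\qquad s_j\le\|d^j-d^{j-1}\| .
\]
Also $2s_j(a-D_j)_++s_j^2\ge(a-D_{j-1})_+^2-(a-D_j)_+^2$. Therefore
\[
Q\ge\sum_{j=1}^n\bigl(2s_j(a-D_j)_++s_j^2\bigr)-4a\Lambda t_nD\ge a\min\{a,D\}-4a\Lambda t_nD .
\]
By \eqref{kd}, $Q\ge\frac a2\min\{a,D\}\ge aD/(2\kappa)$. If $D\le a/2$, we also have $Q\ge Xa^2$. So in all cases $Q\ge\frac14a^2\min\{1,X\}$.

The right side of \eqref{Gd} is thus at least $(\frac14-16c_0^2-960c_0)Q\ge Q/8$. This proves the theorem.
\end{proof}

\section{Counterexamples}\label{s5}

\subsection{No-slip domains: proof of Theorem \ref{reverse}}

We first show that nudging changes the direction of the error. We then stir the fluid along the streamlines of $e$. This barely affects $e$, but amplifies the part of $\eps$ that crosses those streamlines. The amplification is the lift-up effect of Ellingsen and Palm \cite{EP}. We localize it with oscillatory divergence free fields like those used in convex integration \cite{DS}.

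For vectors, write $\phi\wedge\psi=\phi\otimes\psi-\psi\otimes\phi$. This vanishes exactly when they are linearly dependent.

\begin{lemma}\label{rigid}
If $K$ is not a multiple of the identity, the fields $e_0\in\VV$ with $e_0\wedge Ke_0\not\equiv0$ are dense in $L^2_\sigma$.
\end{lemma}

\begin{proof}
The map $\phi\mapsto\phi\wedge K\phi$ is quadratic. If it is nonzero at $\phi_0$, it is nonzero at $\phi+s\phi_0$ for all but two values of $s$. So it suffices to show that it does not vanish on all of $\VV$.

Suppose it does. Then $\phi\wedge K\psi+\psi\wedge K\phi=0$ for all $\phi,\psi\in\VV$. Fix a ball $B\Subset\Omega$, and choose $\psi_i\in\VV$ equal to the $i$th coordinate vector on $B$. On $B$ we have $K\psi_i=g_i\psi_i$ for scalar functions $g_i$. The polarized identity shows that all $g_i$ equal one function $g$. Since $\partial_ig=\nabla\cdot K\psi_i=0$, this function is constant.

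The same identity gives $\psi_i\wedge(K\phi-g\phi)=0$ on $B$ for every $i$. So $K\phi=g\phi$ on $B$ for all $\phi\in\VV$. Since $\Omega$ is connected, $K$ is a multiple of the identity, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reverse}]
Fix $e_0$ as in Lemma \ref{rigid}, and let $v(0)=w(0)=-e_0$.

\emph{Step 1: the errors point in different directions.} At first let $u=f=0$. On a short interval both forecasts are strong solutions, continuous in $H^2$ and $C^1$ in $L^2$, and all Leray--Hopf solutions coincide with them. This is the classical local theory \cite{Henry,Temam}, which is unaffected by the bounded linear term $\chi K$. The field $w$ is smooth on $\overline\Omega$ for small $t>0$.

As $t\to0$, we have $e(t)\to e_0$ uniformly and $d(t)/t\to\chi Ke_0$ in $L^2$. Since $e\wedge\eps=-e\wedge d$, we can fix a small $t_1\in(0,T)$ such that $e_1=e(t_1)$ and $\eps_1=\eps(t_1)$ satisfy
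\[
e_1\wedge\eps_1\not\equiv0,\qquad\|e_1\|<\|e_0\| .
\]
The energy equalities hold on $[0,t_1]$, so the energy inequalities hold starting from $t_1$.

Near any point where $e_1\ne0$, the flow-box theorem gives first integrals of $e_1$ whose gradients are a basis of $e_1^\perp$. Hence there are a ball $B\Subset\Omega$ and a smooth function $\Theta$ on $B$ with
\[
\nabla\Theta\ne0,\qquad e_1\cdot\nabla\Theta=0,\qquad\eps_1\cdot\nabla\Theta\not\equiv0\qquad\text{on }B .
\]
Choose $\zeta\in C_c^\infty(B)$ and a constant antisymmetric matrix $\JJ$ such that
\[
g:=\zeta\,(\eps_1\cdot\nabla\Theta)\,\JJ\nabla\Theta\not\equiv0 .
\]

\emph{Step 2: the stirring field.} For $\phi\in\VV$ and $k\ge1$ define
\[
W=-k^{-2}\JJ\nabla(\zeta\cos k\Theta),\qquad Z=k^{-1}\JJ\nabla\bigl(\zeta(\phi\cdot\nabla\Theta)\sin k\Theta\bigr).
\]
Both belong to $\VV$, because $\JJ$ is antisymmetric. We have $\|\nabla W\|_\infty\le C_0$, with $C_0$ independent of $k$ and $\phi$. Uniformly in $x$, as $k\to\infty$,
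\begin{gather*}
W=O(k^{-1}),\qquad W\cdot\nabla\Theta=O(k^{-2}),\qquad Z\cdot\nabla\Theta=O(k^{-1}),\\
Z=\zeta(\phi\cdot\nabla\Theta)\JJ\nabla\Theta\cos k\Theta+O(k^{-1}),\\
\xi\cdot\nabla W=\zeta(\xi\cdot\nabla\Theta)\JJ\nabla\Theta\cos k\Theta+O(|\xi|k^{-1})\quad\text{for every vector }\xi .
\end{gather*}
Also $|W\cdot\nabla Z|\le C(|W|+k|W\cdot\nabla\Theta|)$. With $\mathcal M\psi=W\cdot\nabla\psi+\psi\cdot\nabla W$, it follows that
\begin{equation}\label{MW}
\mathcal Me_1=O(k^{-1}),\qquad\mathcal M\phi=Z+O(k^{-1}),\qquad\mathcal MZ=O(k^{-1}).
\end{equation}
Since $\nabla\Theta\ne0$, we also have $\|Z\|^2\to\frac12\|\zeta(\phi\cdot\nabla\Theta)\JJ\nabla\Theta\|^2$.

Let $S,\tau>0$ and $t_*=t_1+\tau<T$. Let $s(t)$ be smooth and nondecreasing, with $s=0$ for $t\le t_1$ and $s=S$ for $t\ge t_1+\tau/2$. Define
\[
u=s'(t)W,\qquad f=u_t+u\cdot\nabla u-\nu\Delta u .
\]

\emph{Step 3: the effect on the two errors.} The residual of $z=u-\psi$ in Lemma \ref{rel} is
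\[
\rho=\PP\bigl(-\psi_t-s'\mathcal M\psi+\psi\cdot\nabla\psi+\nu\Delta\psi-\chi I_H\psi\bigr).
\]
For $v$ take $\psi=\phi-s(t)Z$. For $w$ take $\psi=e_1$ and $\chi=0$. In both cases \eqref{MW} gives
\[
\int_{t_1}^{t_*}\|\rho\|\le C/k+C_k\tau .
\]
Here $C$ may depend on $S$ and $\phi$, and $C_k$ may also depend on $k$. Neither depends on $\tau$. For small $\tau$ we have $\int_{t_1}^{t_*}\|\nabla z\|_\infty\le C_0S+1$. So \eqref{rel2} gives, on $[t_1,t_*]$,
\begin{align}
\|e(t)-e_1\|&\le\exp(C_0S+1)\,(C/k+C_k\tau),\label{ee}\\
\|\eps(t)-\phi+s(t)Z\|&\le\exp(C_0S+1)\,(\|\eps_1-\phi\|+C/k+C_k\tau).\label{eeps}
\end{align}

First choose $S$ with $S\|g\|/2\ge R+\|\eps_1\|+2$. Then choose $\phi$ close to $\eps_1$ in $L^2$, then $k$ large, and finally $\tau$ small. In this way we make $\|Z\|\ge\|g\|/2$, the right side of \eqref{eeps} at most $1$, and the right side of \eqref{ee} at most $\|e_0\|-\|e_1\|$. Hence
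\[
\|\eps(t_*)\|\ge S\|Z\|-\|\phi\|-1\ge R,\qquad\|e\|\le\|e_0\|\ \text{ on }[0,t_*].
\]
After $t_1+\tau/2$ we have $u=f=0$ and $e=-w$. The energy inequality from almost every time, together with Poincar\'e's inequality, then gives $\|e(t)\|\le\|e_0\|$ for all later $t$ and $\|e(t)\|\to0$.
\end{proof}

\subsection{A steady periodic flow: proof of Theorem \ref{steady}}

The flow is a Kolmogorov flow crossed by a uniform stream. We use the three-term recurrence of Meshalkin and Sinai \cite{MS} and Arnold's energy--enstrophy form \cite{Arnold}. The stream has a stabilizing effect, as mean flows do in \cite{CZ}. The form is negative on the observed mode that we use, so damping that mode increases the form. This is a dissipation-induced instability in the sense of \cite{KM}.

\begin{proof}
Work with mean-zero divergence free fields, a class that the errors do not leave. Let $A=-\Delta$, $U=(\sin ny,0)$ and $M\phi=\PP(U\cdot\nabla\phi+\phi\cdot\nabla U)$. The nudged error satisfies
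\begin{equation}\label{err}
\eps_t+\nu A\eps+\eps_y+\delta M\eps+\chi P_N\eps=\PP(\eps\cdot\nabla\eps),
\end{equation}
and $e$ satisfies the same equation with $\chi=0$. A direct computation gives
\begin{equation}\label{curl}
\operatorname{curl}M\phi=\sin(ny)\,\partial_x(1+n^2\Delta^{-1})\operatorname{curl}\phi .
\end{equation}

\emph{Step 1: reduction of (i) and (ii) to eigenvalues.} We use the principle of linearized stability \cite[Theorems 5.1.1 and 5.1.3]{Henry}. It concerns $z_t=\mathcal Lz+B(z,z)$, where $-\mathcal L$ is sectorial on a Banach space $\mathcal X$ and $B:\mathcal X^s\times\mathcal X^s\to\mathcal X$ is bounded and bilinear for some fractional power space with $s<1$. If the spectrum of $\mathcal L$ lies in the open left half plane, $0$ is locally exponentially stable in $\mathcal X^s$. If the spectrum meets the open right half plane, $0$ is unstable in $\mathcal X^s$.

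This applies to \eqref{err} with $\mathcal X=H^{-1/2}$ and $\mathcal X^{3/4}=H^1$. The resolvent is compact, so the spectrum consists of eigenvalues. The nonlinear term drops out of both the energy and the enstrophy balance. For $0\le s\le1$ these balances give
\[
\|\eps(t+s)\|\le C\|\eps(t)\|,\qquad\|\nabla\eps(t+s)\|\le C\|\nabla\eps(t)\|,\qquad\|\nabla\eps(t+1)\|\le C\|\eps(t)\| .
\]
So both conclusions transfer from $H^1$ to $L^2$.

\emph{Step 2: two facts about eigenfunctions.} The linearization commutes with translations in $x$. Each eigenvalue $\lambda$ therefore has a smooth eigenfunction with vorticity $\sum_q\omega_q\exp(ipx+iqy)$, for a single integer $p$. If $p=0$, then $\operatorname{Re}\lambda\le-\nu$. For $p\ne0$ put
\[
m_q=p^2+q^2,\qquad\gamma_q=1-n^2/m_q\in(-n^2,1).
\]
Let $\chi_q=\chi$ if the mode $(p,q)$ is observed, and $\chi_q=0$ otherwise. By \eqref{curl},
\begin{equation}\label{rec}
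(\lambda+iq+\nu m_q+\chi_q)\,\omega_q=\tfrac12\delta p\,(\gamma_{q+n}\omega_{q+n}-\gamma_{q-n}\omega_{q-n}).
\end{equation}
Multiply by $\gamma_q\overline{\omega_q}$, sum over $q$, and take real parts. The right side contributes nothing, so
\begin{equation}\label{arn}
\Gamma\operatorname{Re}\lambda=-\nu\Gamma_1-\sum_q\chi_q\gamma_q|\omega_q|^2,\qquad
\Gamma:=\sum_q\gamma_q|\omega_q|^2,\quad\Gamma_1:=\sum_q(m_q-n^2)|\omega_q|^2 .
\end{equation}

Now let $1\le|p|\le n$, and let $q_0$ be an integer nearest to $-\operatorname{Im}\lambda$. The coefficient on the left of \eqref{rec} has modulus at least $|q-q_0|/2$. So $\Sigma:=\sum_q(q-q_0)^2|\omega_q|^2$ satisfies
\[
\Sigma\le4\delta^2n^2\bigl(\gamma_{q_0}^2|\omega_{q_0}|^2+n^4\Sigma\bigr).
\]
From now on $\delta$ is small in terms of $n$ alone. Then $\omega_{q_0}\ne0$, and with the normalization $\omega_{q_0}=1$,
\begin{equation}\label{loc}
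\Sigma\le8\delta^2n^2\gamma_{q_0}^2 .
\end{equation}
This has two consequences:
\begin{equation}\label{cons}
\Gamma\ge\gamma_{q_0}-n^2\Sigma>0\ \text{ if }\gamma_{q_0}>0,\qquad\quad
\Gamma_1\le m_{q_0}-n^2+\tfrac12\ \text{ if }|q_0|\le n .
\end{equation}
The second uses $m_q-n^2\le q^2\le(n+1)^2(q-q_0)^2$ for $q\ne q_0$.

\emph{Step 3: proof of (i).} Let $\chi=0$ and suppose $\operatorname{Re}\lambda\ge0$. We have $\Gamma_1-n^2\Gamma=\sum_qm_q\gamma_q^2|\omega_q|^2\ge0$. So \eqref{arn} forces $\Gamma\le0\le\Gamma_1$. Each possible case gives a contradiction.
\begin{itemize}
\item If $|p|>n$, all $\gamma_q$ are positive, so $\Gamma>0$.
\item If $|p|\le n$ and $\gamma_{q_0}>0$, then $\Gamma>0$ by \eqref{cons}.
\item If $|p|\le n$ and $\gamma_{q_0}<0$, then $m_{q_0}\le n^2-1$, so $\Gamma_1<0$ by \eqref{cons}.
\item If $|p|\le n$ and $\gamma_{q_0}=0$, then $\Sigma=0$, and \eqref{rec} gives $\operatorname{Re}\lambda=-\nu n^2$.
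\end{itemize}

\emph{Step 4: proof of (ii).} We take $c_2\le1$, so $\nu\le1$. Restrict \eqref{rec} to $p=1$ and $q\in n\mathbb Z$, where only $q=0$ is observed. On $\ell^2$ the operator is a diagonal one plus a perturbation of norm at most $\delta n^2<1/2$. The imaginary parts of the diagonal entries are at least $n$ apart.

Consider the circle of radius $1/2$ about the entry with $q=n$. It stays in the resolvent set as the perturbation is switched on, so its Riesz projection keeps rank one. This gives an eigenvalue with
\[
|\lambda+in+\nu(1+n^2)|<1/2 .
\]
Here $q_0=n$ and $\gamma_{\pm n}=1/(1+n^2)$. By \eqref{loc} and \eqref{cons}, we have $|\omega_{-n}|\le1/2$, $\Gamma>0$ and $\Gamma_1\le2$. The row $q=0$ of \eqref{rec} reads
\[
(\lambda+\nu+\chi)\,\omega_0=\frac{\delta\,(1-\omega_{-n})}{2(1+n^2)} .
\]
Hence $|\omega_0|\ge c\delta/(1+\chi)$ with $c=c(n)>0$. Since $\gamma_0=1-n^2$, \eqref{arn} gives
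\[
\Gamma\operatorname{Re}\lambda\ge(n^2-1)c^2\delta^2\frac\chi{(1+\chi)^2}-2\nu .
\]
The right side is positive if $c_2$ is small enough.

\emph{Step 5: proof of (iii).} Let $\phi_0$ and $\phi_1$ be unit fields with vorticities proportional to $\cos(x-y)$ and $\cos(x+(n-1)y)$. Then $P_N\phi_0=\phi_0$, $P_N\phi_1=0$ and $\phi_1\cdot\nabla\phi_1=0$. Take
\[
e_0=\theta\phi_0+\sqrt{1-\theta^2}\,\phi_1 .
\]
The 2D periodic solutions are smooth in $(x,y,t,\theta)$. So $\Lambda$ and the remainders below are uniform for $t\le1$ and $\theta\le1/2$.

By \eqref{curl}, $g:=-\delta P_NM\phi_1$ is a nonzero multiple of $\phi_0$. Taylor expansion in \eqref{err} gives, in $H^1$,
\[
P_N\eps=tg+O(\theta+t^2),\qquad d=\tfrac12\chi t^2g+O(\theta t+t^3).
\]
Let $\mathcal S=\nu A+\frac\delta2(M+M^*)$. The energy equalities for $e$ and $\eps$ show that $G=\|e\|^2-\|\eps\|^2$ satisfies
\begin{equation}\label{Gp}
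G'=2\chi\|P_N\eps\|^2-4(\mathcal Se,d)+2(\mathcal Sd,d).
\end{equation}

For any smooth $\phi$, put $\xi=(1+n^2\Delta^{-1})\operatorname{curl}\phi$. By \eqref{curl},
\[
(M\phi,(A-n^2)\phi)=(\sin(ny)\,\xi_x,\xi)=0 .
\]
Thus $(A-n^2)M=-M^*(A-n^2)$. Apply this to $\phi_1$ and project with $P_N$. Since $A\phi_0=2\phi_0$ and $(A-n^2)\phi_1=-(2n-2)\phi_1$, we obtain
\[
P_NM^*\phi_1=-\beta_nP_NM\phi_1,\qquad\beta_n=\frac{n^2-2}{2n-2}.
\]
Hence $P_N\mathcal S\phi_1=\frac12(\beta_n-1)g$. Integrating \eqref{Gp} gives
\[
G(t)=\tfrac13(3-\beta_n)\chi\|g\|^2t^3+O(t^4+\theta t^2+\theta^2t).
\]
Because $n\ge6$, we have $\beta_n>3$. So $G(t)<0$ for $C\theta<t\le t_0$, with $C$ large and $t_0$ small.
\end{proof}

\section{Conclusions}\label{s6}

The one-step error decrease of \cite{JLRY} extends to continuous time, provided the true and non-nudged flows are regular and the observations detect part of the initial error. The decrease then accumulates over a window that does not depend on the nudging parameter. Under the hypotheses of Theorem \ref{disc} it also accumulates over many fully discrete steps, with explicit or linearly implicit convection.

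Beyond the window, a weighted data misfit still decreases when $I_H$ is symmetric, but the full error need not. The examples of Theorem \ref{steady} give strict inequalities at finite times. They therefore persist under any convergent discretization with small enough $h$ and $\Delta t$, so no general theorem on accumulation for all time is possible.

We have shown the window to be of optimal order only where it is proportional to $\theta$. We do not know whether the powers $\theta^2$ and $\theta^3$ are the best possible when the constant must be independent of both $\chi$ and $I_H$. It also remains open to identify natural classes of turbulent flows for which sparse nudging reduces the long-time averaged error.

\end{document}
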